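# A Randomized Trust Region Algorithm with Quasi-Polynomial Complexity for Nonmonotone Variational Inequalities over Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type and least squares methods for a nonmonotone variational inequality (VI) over a box are usually justified by assuming that the generalized Jacobians of the natural residual are nonsingular. We show that this assumption, made uniform on a level set, gives a global complexity bound. For a smooth VI with $d$ variables and condition number $\kappa$, a randomized trust region algorithm converges linearly, with $(d\kappa)^{O(\log d)}$ operations per phase, although the residual can have $3^d$ smooth pieces. The proof shows that the Newton path to a random target stays quasi-polynomially far from points where two independent constraints switch. For nonconvex-nonconcave min-max problems we construct a new merit function, which gives a deterministic bound that is polynomial in the problem constants and independent of the dimension. An example shows that the usual smoothing least squares problem can have a spurious local minimizer under the same assumption.

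## 1 Introduction

Variational inequalities over boxes include complementarity problems, Karush–Kuhn–Tucker systems and the first-order conditions of games. Let $Z=[l,u]\subseteq\mathbb R^d$, where $d\ge2$, $l<u$, and infinite bounds are allowed. Given a smooth map $H:\mathbb R^d\to\mathbb R^d$, the problem is to solve $0\in H(z)+\mathcal N_Z(z)$. Equivalently,
$$F(z):=z-\Pi(q(z))=0,\qquad q(z):=z-H(z),\tag{1}$$
where $\Pi$ is the projection onto $Z$. The map $F$ is called the natural residual. In adversarial learning, (1) comes from
$$\min_{x\in X}\max_{y\in Y}f(x,y),\qquad Z=X\times Y,\quad H=(\nabla_xf,-\nabla_yf),\tag{2}$$
and a point with $\|F(z)\|\le\epsilon$ is an $\epsilon$-first-order stationary point.

Without further assumptions, finding such a point takes exponentially many evaluations, both for (1) [13] and for (2) [2]. Qiu, Jiang and Chen [20] avoid the usual Minty and Polyak–Łojasiewicz conditions. They minimize a smoothing approximation of $\|F\|^2$ by a quasi-Newton subspace trust region method, and use nonsingularity of the generalized Jacobians of $F$ to pass from stationarity to a small residual. Their analysis is asymptotic. It leaves open whether nonsingularity makes the problem tractable.

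The existing guarantees under nonsingularity fall into three groups.

- Without constraints, global bounds are known for damped Newton and Gauss–Newton methods [15, 17]. These bounds require a Lipschitz Jacobian, which (1) lacks. For min-max problems, Dong, Yao and Zhang [9] obtain $\widetilde O(\epsilon^{-2})$ evaluations under an inverse Lipschitz condition on the gradient of the maximizing player.
- Piecewise linear continuation [14], path search [21], and semismooth and smoothing Newton methods [19, 5] handle the projection. Their theory gives finite, asymptotic or local convergence.
- Condition-based bounds are available for P-matrix complementarity problems [4]. The P-property asks for nonsingularity for every activity pattern, including patterns that do not occur [11]. For (2), it forces $f$ to be convex-concave, because a symmetric P-matrix is positive definite.

We know of no subexponential bound on the work needed to solve (1) that assumes nonsingularity only for the patterns that occur, even when $H$ is affine.

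This paper has three contributions. (i) We prove such a bound. A randomized algorithm solves (1) in quasi-polynomial time, with logarithmic dependence on $1/\epsilon$ (Theorem 3.3). (ii) For (2), we give a deterministic algorithm with a polynomial, dimension-free iteration bound (Theorem 4.2). (iii) We show that no smoothing parameter chosen from the problem constants can exclude spurious minimizers of the least squares problem in [20] (Proposition 2.3).

Section 2 states the assumptions and discusses smoothing. Sections 3 and 4 treat problems (1) and (2), respectively, and Section 5 concludes. The two theorems are proved in the appendices.

**Notations.** Norms are Euclidean or spectral, and $B(w,s)$ is an open ball. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. We write $P(z)=q'(z)$. The submatrix with rows $I$ is $P_I$, and the submatrix with rows $I$ and columns $K$ is $P_{IK}$. All constants hidden in $O(\cdot)$ are absolute.

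## 2 Nonsingularity and smoothing approximation

The generalized Jacobian used in [20] is the set $\partial_CF(z)$ of matrices $I-DP(z)$, where $D$ is diagonal and
$$D_{ii}=1\ \text{ if } l_i<q_i(z)<u_i,\qquad D_{ii}=0\ \text{ if } q_i(z)\notin[l_i,u_i],\qquad D_{ii}\in[0,1]\ \text{ otherwise}.$$
It contains the Clarke generalized Jacobian. Fix an initial point $z_0$, let $R=\|F(z_0)\|$, and let $0<\epsilon<R$.

**Assumption 2.1.**

(a) $\|H'(z)\|\le L$ for all $z$, and $H'$ is $\rho$-Lipschitz.

(b) There is $\beta\ge1$ such that $\|J^{-1}\|\le\beta$ for all $J\in\partial_CF(z)$ and all $z\in\Omega:=\{z:\|F(z)\|<2R\}$.

Put
$$\Lambda=2+L,\qquad \kappa=\Lambda\beta .$$
Then $\|P(z)\|\le\Lambda-1$, and $F$ is $\Lambda$-Lipschitz. We use part (b) only through the following version of Hadamard's theorem (cf. [16, 18]).

**Lemma 2.2.** *The map $F$ sends each connected component of $\Omega$ homeomorphically onto $B(0,2R)$, with a $\beta$-Lipschitz inverse.*

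*Proof.* By Clarke's inverse function theorem [7], $F$ has a Lipschitz local inverse at every point of $\Omega$. Its derivative has norm at most $\beta$ almost everywhere, so it is locally $\beta$-Lipschitz. Any partial lift of a segment in $B(0,2R)$ therefore has finite length, converges in $\Omega$, and can be continued. A local homeomorphism that lifts all segments is a covering map [16]. The ball is simply connected, so each component is mapped onto it homeomorphically. By convexity of the ball, the local Lipschitz bound is global. ∎

The smoothing function $F_\mu$ of [5, 20] is obtained by averaging each coordinate of $\Pi$ over an interval of length $\mu$. At a fixed point of $\Omega$, its Jacobian is nonsingular once $\mu$ is small enough. The constants in Assumption 2.1 do not control how small.

**Proposition 2.3.** *For every $\mu\in(0,1/2]$ there is a quadratic problem (2) on $[0,1]\times[0,4]$ with the following properties. Assumption 2.1 holds on all of $\mathbb R^2$ with $L=\beta=41$ and $\rho=0$, and $\|F_\mu\|^2$ has a local minimizer at which $\|F\|>1/18$.*

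*Proof.* Let $c=(8,-16)^\top$, $t=c^\top z+1$, $\gamma=\mu/16$ and
$$f(x,y)=\tfrac12x^2-\tfrac12y^2-\tfrac1{16}t^2+\gamma x .$$
Then $q=(t-\gamma,2t)$ and $\|P\|=40$. Each $J\in\partial_CF(z)$ has determinant $1-8D_{11}+32D_{22}$. If $D_{11}>0$, then $0<2t<4$, so $D_{22}=1$. Hence $\det J\ge1$ and $\|J^{-1}\|=\|J\|/\det J\le41$.

Near $t_*=-5\mu/16$ we have
$$c^\top F_\mu(z)=g(t):=t-1-\frac4\mu\Big(t-\gamma+\frac\mu2\Big)^2 .$$
This function has its maximum at $t_*$, and $g(t_*)<-1$. Thus $\|F_\mu\|\ge|g(t_*)|/\|c\|$ near the line $t=t_*$. Moving $z$ along this line translates $F_\mu$ by the same vector, so equality holds at one point of the line. That point is a local minimizer, and there $\|F\|\ge|t_*-1|/\|c\|>1/18$. ∎

## 3 The randomized algorithm and its complexity analysis

In this section and Appendix A, we rescale the variable by the factor $\Lambda$ and keep the same letters. Thus $F(z)=z/\Lambda-\Pi(q(z))$, and the generalized Jacobians are $I/\Lambda-DP(z)$. After rescaling:

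- $F$ and $q$ are $1$-Lipschitz, and all generalized Jacobians have norm at most $1$;
- $P$ is $\varrho$-Lipschitz, where $\varrho=\rho/\Lambda^2$;
- each inverse branch $G:B(0,2R)\to\Omega$ is $\kappa$-Lipschitz.

We use the constants
$$\theta=\frac1{100d\kappa},\qquad a=\frac{\theta}{4d^2},\qquad Q=10^5d^6\kappa^3,\qquad \ell=\lceil\log_2(d+1)\rceil .$$

### 3.1 Crowded points

The constraints that can switch within distance $\delta$ of $z$ belong to
$$N(z,\delta)=\{i:\operatorname{dist}(q_i(z),\{l_i,u_i\})\le\delta\}.$$
We measure this set by the numerical rank of its gradients.

**Definition 3.1.** Let $\varrho\delta\le a$. A point $z$ is *$(k,\delta)$-crowded* if $\sigma_k\big(P_{N(z,\delta)}(z)\big)>\theta-\varrho\delta$.

Every radius used below satisfies $\varrho\delta\le a$. No point is crowded for $k>d$. Adding rows does not decrease singular values, so the Lipschitz bounds on $q$ and $P$ give
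$$z\text{ is }(k,\delta)\text{-crowded and }\|z'-z\|\le\delta'\quad\Longrightarrow\quad z'\text{ is }(k,\delta+\delta')\text{-crowded}.\tag{3}$$

Crowded points occupy little volume. We need their images under $F$ to occupy little volume too, and $F$ can distort relative volumes by a factor $\kappa^d$. However, where fewer than $2k$ independent constraints switch, the Jacobian changes essentially by a matrix of rank less than $2k$. The distortion there is only $\kappa^{O(k)}$. This leads to the main estimate.

**Lemma 3.2.** *Let $G$ be an inverse branch, and let $w$ be uniformly distributed in $B(\bar w,s)$, where $B(\bar w,2s)\subseteq B(0,2R)$. Suppose that $0<\delta'\le\delta\le s/d$ and $\varrho\delta\le a$. Then, for every $k\ge1$,*
$$\mathbb P\big[G(w)\text{ is }(k,\delta')\text{-crowded but not }(2k,\delta)\text{-crowded}\big]\le(Q\delta'/\delta)^k .$$

Shrinking the radius by a polynomial factor thus halves the rank. After $O(\log d)$ halvings, at most one nonsmooth direction remains.

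Choosing a path at random to avoid degeneracy goes back to probability-one homotopy methods [6]. Quantitative versions appear in analyses of the shadow simplex method [3, 8], where the cones are assumed to be wide. Volume estimates are transported by bi-Lipschitz maps in [1], where the maps preserve measure. Neither property is available here.

### 3.2 The algorithm

We first describe one step. It searches the nonsmooth direction on a grid and uses a Gauss–Newton model in the orthogonal subspace.

**Procedure** $\mathrm{Step}(z,w,\delta)$.

1. Set $h=\delta/(10\kappa)$ and choose $J\in\partial_CF(z)$. Let $v$ be a leading right singular vector of $P_{N(z,\delta/2)}(z)$, or any unit vector if this matrix is empty or zero.
2. For each $\tau\in\frac h4\mathbb Z$ with $|\tau|\le2\kappa h$, solve the convex trust region problem
$$\min\big\{\|F(z+\tau v)+Js-w\|:\ s\perp v,\ \|s\|\le2\kappa h\big\}\tag{4}$$
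to within $h/4$ in value.
3. Return $z+\tau v+s$ for the pair $(\tau,s)$ with the smallest computed value.

A step uses one Jacobian, one singular value decomposition and $O(\kappa)$ evaluations of $H$. Each problem (4) needs $O(\kappa^2)$ projected gradient iterations. We count real arithmetic operations and, as usual, charge $O(d^3)$ for a decomposition.

**Algorithm 1.** Start from $z=z_0$. While $\|F(z)\|>\epsilon$, perform the following phase.

1. Set $r=\min\{\|F(z)\|,1/\varrho\}$, $\delta=Q^{-8\ell}r$ and $T=\lceil20\kappa Q^{8\ell}\rceil$.
2. Draw $z^0$ uniformly from the axis-parallel cube with center $z$ and diameter $ar$.
3. Independently draw $\xi$ uniformly from the ball with center $(1-r/\|F(z)\|)F(z)$ and radius $r/4$. Let $w(t)=(1-t)F(z^0)+t\xi$.
4. For $i=1,\dots,T$, compute $z^i=\mathrm{Step}(z^{i-1},w(i/T),\delta)$.
5. If $\|F(z^T)\|\le\|F(z)\|-r/2$, replace $z$ by $z^T$.

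**Theorem 3.3.** *Under Assumption 2.1, each phase of Algorithm 1 is accepted with probability at least $7/8$, conditionally on the past. The algorithm stops almost surely at a point with $\|F(z)\|\le\epsilon$. The expected total number of arithmetic operations and evaluations of $H$ and $H'$ is at most*
$$(d\kappa)^{O(\log d)}\Big(1+\frac{\rho R}{\Lambda^2}+\log\frac R\epsilon\Big).$$

Appendix A proves Lemma 3.2 and Theorem 3.3.

*Remark 1.* This is a worst-case bound for the given problem. The expectation is only over the choices of the algorithm, and the data are not perturbed. The theorem needs no strict complementarity, no independence of the switching gradients, and no lower bound on the size of the smooth pieces.

*Remark 2.* Assumption 2.1(b) can be replaced by the conclusion of Lemma 2.2. Hence the theorem covers every natural residual of such an $H$ that has a $\beta$-Lipschitz inverse, even when $\partial_CF$ contains singular matrices.

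## 4 A dimension-free algorithm for min-max problems

We return to the original variables and consider (2). Let $S$ be the diagonal matrix with entries $1$ for the coordinates of $x$ and $-1$ for those of $y$. Then $SP(z)=S-\nabla^2f(z)$ is symmetric. Also, $S\Pi$ is the gradient of
$$\varphi(p)=\sum_{i=1}^dS_{ii}\int_0^{p_i}\Pi_i(\tau)\,d\tau .$$
For $0<t\le1/10$, define
$$\Psi_t(z)=\max_{v\in\mathbb R^d}\Big\{\langle Sz,v\rangle-\varphi(q(z)+v)+\varphi(q(z))-\frac{\|v\|^2}{2t}\Big\}.\tag{5}$$

This is a regularized gap function in the sense of [10]. The idea of bounding the gradient of a gap function below by an inverse Lipschitz inequality is used in [9]. Here the gap is formed with the potential of the projection, and the two players enter with opposite signs. This choice makes the relevant inequality the one for the natural residual.

**Lemma 4.1.** *The maximizer $v=v(z)$ in (5) is the unique solution of*
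$$v=tS\big(z-\Pi(q(z)+v)\big).\tag{6}$$
*With $s=\Pi(q(z)+v)-\Pi(q(z))$, we have $\|s\|\le\|v\|$ and $\nabla\Psi_t(z)=S(v-P(z)s)$. Moreover,*
$$\frac{t\|F(z)\|^2}{2(1+t)}\le\Psi_t(z)\le\frac{t\|F(z)\|^2}{2(1-t)},\qquad \frac{t\|F(z)\|}{1+t}\le\|v\|\le\frac{t\|F(z)\|}{1-t}.\tag{7}$$

*Proof.* Since $\nabla\varphi$ is $1$-Lipschitz, the maximand is strongly concave, and (6) is its optimality condition. The maximand differs from $\langle SF(z),v\rangle-\|v\|^2/(2t)$ by at most $\|v\|^2/2$, which gives the bounds on $\Psi_t$. The bounds on $v$ follow from $v=tS(F(z)-s)$ and $\|s\|\le\|v\|$. Danskin's theorem gives $\nabla\Psi_t=Sv-P^\top Ss$, and $P^\top S=SP$. ∎

Equation (6) consists of $d$ scalar equations, each with at most three linear pieces. Thus $\nabla\Psi_t$ costs one gradient of $f$, one Hessian–vector product and $O(d)$ further operations.

**Algorithm 2.** Start from $z=z_0$. While $\|F(z)\|>\epsilon$, perform the following phase.

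1. Set $r=\|F(z)\|$ and $t=\min\{1/10,\ 1/(2\rho\beta r)\}$.
2. Repeat $z\leftarrow z-\nabla\Psi_t(z)/(4\Lambda^2)$ until $\|F(z)\|\le r/2$.

**Theorem 4.2.** *For problem (2) under Assumption 2.1, Algorithm 2 finds an $\epsilon$-first-order stationary point in*
$$O\Big(\Lambda^2\kappa^2\Big(1+\rho\beta R+\log\frac R\epsilon\Big)\Big)$$
*iterations.*

The proof is in Appendix B. It applies equally to any step that decreases $\Psi_t$ at least as much as the gradient step does. In particular, the subspace steps of [20] can be applied to $\Psi_t$, with the gradient step as a safeguard.

## 5 Conclusion

Uniform nonsingularity of the generalized Jacobians on a level set gives quasi-polynomial complexity for smooth nonmonotone VIs over boxes. For min-max problems it gives a polynomial iteration bound that does not depend on the dimension.

We have not obtained a polynomial bound for general VIs, and we do not know whether the factor $\log d$ in the exponent is necessary. The step sizes of Algorithm 1 are chosen for the proof and are too small for practical use. We report no numerical experiments.

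## Appendix A: Proof of Theorem 3.3

We first estimate the volume of crowded points in the domain.

**Lemma A.1.** *Let $C$ be an axis-parallel cube of diameter $\delta$, where $\varrho\delta\le a$, and let $0<\delta'\le\delta$. The $(k,\delta')$-crowded points occupy at most a fraction $(1600\,d^6\kappa\,\delta'/\delta)^k$ of $C$.*

*Proof.* We use the maximal volume argument of [12]. Let $V$ have at most $d$ rows and satisfy $\sigma_k(V)\ge\sigma>0$. Let the columns of $U$ be its first $k$ left singular vectors, and choose a set $I$ of $k$ rows maximizing $|\det U_I|$. By Cramer's rule, all entries of $UU_I^{-1}$ have modulus at most $1$. Hence $\|U_I^{-1}\|\le d$, and $\sigma_k(V_I)\ge\sigma/d$.

Let $z\in C$ be $(k,\delta')$-crowded. Apply this selection first to the rows and then to the columns. We obtain sets $I\subseteq N(z,\delta')$ and $K$, both of size $k$, with
$$\sigma_k(P_{IK}(z))\ge\frac{\theta}{2d^2}=2a .$$
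On $C$, the matrix $P_{IK}$ differs from $P_{IK}(z)$ by at most $\varrho\delta\le a$. Therefore
$$\|q_I(z')-q_I(z'')\|\ge a\|z'-z''\|$$
whenever $z',z''\in C$ differ only in the coordinates $K$.

The condition $I\subseteq N(z',\delta')$ confines $q_I(z')$ to a set of $k$-dimensional volume at most $(4\delta')^k$. In each slice of $C$ along the coordinates $K$, it thus holds on a set of volume at most $(4\delta'/a)^k$. The slice has volume $(\delta/\sqrt d)^k$. Integrate over the slices and sum over the at most $d^{2k}$ pairs $(I,K)$ that arise. The fraction is at most $(4d^{5/2}\delta'/(a\delta))^k$, and $1/a=400d^3\kappa$. ∎

**Proof of Lemma 3.2.** Let $E$ be the set of points of $G(B(\bar w,s))$ that are $(k,\delta')$-crowded but not $(2k,\delta)$-crowded. Partition $\mathbb R^d$ into axis-parallel cubes of diameter $\delta$. Consider a cube $C$ containing a point $\bar z\in E$. Then $F(C)\subseteq B(\bar w,s+\delta)$. Since $C$ is connected, it lies in the range of $G$.

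Let $z,z'\in C$ be points where $F$ is differentiable, and let $D,D'$ be their diagonal matrices. Then
$$F'(z)-F'(z')=(D'-D)P(\bar z)+W,\qquad \|W\|\le2\varrho\delta\le\theta .$$
The matrix $D'-D$ has norm at most $1$ and is supported on $N(\bar z,\delta)$. Since $\bar z$ is not $(2k,\delta)$-crowded, the singular values of $F'(z)-F'(z')$ of index at least $2k$ are at most $2\theta$. The others are at most $2$. Use $\|F'(z')^{-1}\|\le\kappa$ and the inequality $|\det(I+A)|\le\prod_j(1+\sigma_j(A))$ to get
$$\frac{|\det F'(z)|}{|\det F'(z')|}\le(1+2\kappa)^{2k-1}(1+2\kappa\theta)^d\le(3\kappa)^{2k}.$$

The change of variables formula and Lemma A.1 now give
$$\operatorname{vol}F(C\cap E)\le\big(14400\,d^6\kappa^3\,\delta'/\delta\big)^k\operatorname{vol}F(C).$$
The images of these cubes are disjoint up to null sets, because $F$ is injective on the range of $G$. Their total volume is at most
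$$\operatorname{vol}B(\bar w,s+\delta)\le(1+1/d)^d\operatorname{vol}B(\bar w,s)\le e\operatorname{vol}B(\bar w,s).$$
Summing over the cubes and using $14400e<10^5$ proves the lemma. ∎

Now fix a phase of Algorithm 1, and let $G$ be the inverse branch through its initial point $z$. We have $r\le\|F(z)\|\le R$ and $\varrho r\le1$. The sampling cube lies in the range of $G$, so $G(w(0))=z^0$. Moreover,
$$\|w'(t)\|\le2r,\qquad \|w(t)\|\le(1+a)R\qquad(0\le t\le1).\tag{8}$$

**Lemma A.2.** *With probability at least $7/8$, no point $G(w(t))$, $0\le t\le1$, is $(2,\delta)$-crowded, where $\delta=Q^{-8\ell}r$.*

*Proof.* Let $t_0=4d/Q^2$. We treat the intervals $[0,t_0]$ and $[t_0,1]$ separately.

Put $\delta_0=ar/(4Q)$. By Lemma A.1, the point $z^0$ is $(2,\delta_0)$-crowded with probability at most $1/16$. For $t\le t_0$,
$$\|G(w(t))-z^0\|\le2\kappa rt_0\le\delta_0/2,$$
because $aQ=250d^3\kappa^2\ge64d\kappa$. Also $\delta\le\delta_0/2$. By (3), the assertion fails on $[0,t_0]$ with probability at most $1/16$.

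For the second interval, condition on $z^0$. Define
$$k_j=2^j,\qquad b_\ell=Q^{-2},\qquad b_j=(b_{j+1}/Q^2)^{k_j/(k_j-1)}\quad(j=\ell-1,\dots,1).$$
Since $\prod_{j\ge1}2^j/(2^j-1)<4$, we have $b_1\ge Q^{-8\ell}$. Let $E_j$ be the event that $G(w(t))$ is $(k_j,b_jr)$-crowded for some $t\in[t_0,1]$. The event $E_\ell$ is empty, because $k_\ell>d$.

Fix $j<\ell$. Choose at most $3\kappa/b_j$ grid points in $[t_0,1]$ such that every $t$ in this interval is within $b_j/(2\kappa)$ of one of them. Suppose that $E_j\setminus E_{j+1}$ occurs. By (3) and (8), there is a grid point $t$ at which $G(w(t))$ is $(k_j,2b_jr)$-crowded but not $(2k_j,b_{j+1}r)$-crowded.

For a fixed $t\ge t_0$, the vector $w(t)$ is uniform in a ball of radius $s=tr/4\ge dr/Q^2$. Its center has norm at most $(1+a)R$, so the doubled ball lies in $B(0,2R)$. Also $2b_jr\le b_{j+1}r\le s/d$ and $\varrho b_{j+1}r\le Q^{-2}\le a$. Lemma 3.2 therefore gives
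$$\mathbb P[E_j\setminus E_{j+1}]\le\frac{3\kappa}{b_j}\Big(\frac{2Qb_j}{b_{j+1}}\Big)^{k_j}=3\kappa\Big(\frac2Q\Big)^{k_j}.$$
Summing over $j$ yields $\mathbb P[E_1]\le24\kappa/Q^2\le1/16$. Since $\delta\le b_1r$, the assertion holds on $[t_0,1]$ outside $E_1$. ∎

The next lemma shows that the procedure works near every point of such a path.

**Lemma A.3.** *Let $h=\delta/(10\kappa)$ and $\|w\|\le(1+a)R$. Suppose that $G(w)$ is not $(2,\delta)$-crowded, that $z$ is in the range of $G$, and that $\|F(z)-w\|\le2h$. Then $z^+=\mathrm{Step}(z,w,\delta)$ is in the range of $G$, and $\|F(z^+)-w\|\le h$.*

*Proof.* We have $\|z-G(w)\|\le2\kappa h=\delta/5$. By (3), $z$ is not $(2,\delta/2)$-crowded. With $N=N(z,\delta/2)$, it follows that $\|P_N(z)s\|\le\theta\|s\|$ for all $s\perp v$.

Let $\|z'-z\|\le\delta/2$ and $J'\in\partial_CF(z')$. The diagonal matrices of $J$ and $J'$ agree outside $N$. Hence
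$$\|(J'-J)s\|\le(\theta+\varrho\delta/2)\|s\|\le2\theta\|s\|\qquad(s\perp v).$$
Every trial point $z+\tau v+s$ is within $4\kappa h<\delta/2$ of $z$. Integrating along the segment from $z+\tau v$ to that point gives
$$\|F(z+\tau v+s)-F(z+\tau v)-Js\|\le4\theta\kappa h\le h/25.\tag{9}$$

Write $G(w)-z=\tau_*v+s_*$ with $s_*\perp v$, and round $\tau_*$ toward zero to a grid value $\tau$. The pair $(\tau,s_*)$ is feasible, and $\|F(z+\tau v+s_*)-w\|\le h/4$. By (9), the smallest computed value in (4) is at most $h/4+h/25+h/4$. A second use of (9) gives
$$\|F(z^+)-w\|\le h/2+2h/25\le h .$$
Finally, $\|F\|\le(1+a)R+2h+\delta/2<2R$ on the segment $[z,z^+]$. Thus $z^+$ lies in the same component of $\Omega$ as $z$. ∎

**Proof of Theorem 3.3.** Suppose that the event in Lemma A.2 occurs. By (8), consecutive targets differ by at most $2r/T\le h$. Since $F(z^0)=w(0)$, Lemma A.3 gives $\|F(z^i)-w(i/T)\|\le h$ for all $i$, by induction. Therefore
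$$\|F(z^T)\|\le\|\xi\|+h\le\|F(z)\|-\tfrac34r+h\le\|F(z)\|-\tfrac12r,$$
and the phase is accepted.

Whatever the outcome of a phase, the current residual remains at most $R$. The same argument thus applies to the next phase, with the branch through its initial point.

An accepted phase either reduces the residual by at least $1/(2\varrho)$ or halves it. There are at most $2\varrho R+\lceil\log_2(R/\epsilon)\rceil$ accepted phases, and the expected number of all phases is at most $8/7$ times this bound. Each phase has $T=(d\kappa)^{O(\log d)}$ steps, and each step has cost polynomial in $d$ and $\kappa$. Substituting $\varrho=\rho/\Lambda^2$ completes the proof. ∎

## Appendix B: Proof of Theorem 4.2

Fix a phase with parameters $r\le R$ and $t$, and write $\Psi=\Psi_t$. Let $z$ be a point at which $\Psi$ is at most its value at the start of the phase. By (7),
$$\|F(z)\|\le1.11\,r,\qquad \|v\|\le1.24\,tr,\qquad \rho\beta\|v\|\le1.\tag{10}$$

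**Lemma B.1.** *At such a point, $\|\nabla\Psi(z)\|^2\ge t\,\Psi(z)/(9\kappa^2)$.*

*Proof.* Let $g=v-P(z)s$, so that $\|g\|=\|\nabla\Psi(z)\|$. By (7), $\|v\|^2\ge t\Psi(z)$. It suffices to show that $\|v\|\le3\kappa\|g\|$. This is clear if $\|P(z)s\|\ge2\|v\|$, so assume the opposite.

For $0\le\tau\le1$, Taylor's formula and (10) give
$$\|F(z+\tau s)-F(z)\|\le\|s\|+\|P(z)s\|+\tfrac\rho2\|s\|^2\le3.5\|v\|\le0.44\,r .$$
Hence the segment $[z,z+s]$ lies in one component of $\Omega$. By the definition of $s$,
$$F(z+s)-F(z)=\Pi(q(z)+v)-\Pi(q(z+s)).$$
The right side has norm at most $\|g\|+\rho\|s\|^2/2$. Lemma 2.2 and (10) yield
$$\|s\|\le\beta\|g\|+\tfrac12\rho\beta\|s\|^2\le\beta\|g\|+\tfrac12\|s\|.$$
Thus $\|s\|\le2\beta\|g\|$, and $\|v\|\le\|g\|+\Lambda\|s\|\le3\kappa\|g\|$. ∎

**Proof of Theorem 4.2.** Let $z$ be as above, and let $z'$ be arbitrary, with associated vectors $v',s'$. Equation (6) and the definition of $s$ give
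$$\|v'-v\|\le\frac{t\Lambda}{1-t}\|z'-z\|\le\frac\Lambda9\|z'-z\|,\qquad \|s'-s\|\le3\Lambda\|z'-z\| .$$
Since $\rho\|s\|\le1$ and $\Lambda\ge2$,
$$\|\nabla\Psi(z')-\nabla\Psi(z)\|\le\big(\Lambda/9+3\Lambda^2+\rho\|s\|\big)\|z'-z\|\le4\Lambda^2\|z'-z\| .$$
By Lemma B.1, the next iterate $z^+$ satisfies
$$\Psi(z^+)\le\Psi(z)-\frac{\|\nabla\Psi(z)\|^2}{8\Lambda^2}\le\Big(1-\frac{t}{72\Lambda^2\kappa^2}\Big)\Psi(z).$$
In particular, (10) holds throughout the phase. By (7), the phase ends after $O(\Lambda^2\kappa^2/t)$ iterations, where $1/t\le10+2\rho\beta r$. The value of $r$ at least halves from one phase to the next. Summing over the at most $\lceil\log_2(R/\epsilon)\rceil$ phases proves the bound. ∎
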